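\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\scriptS}{\mathcal{S}}
\newcommand{\scriptA}{\mathcal{A}}
\newcommand{\scriptD}{\mathcal{D}}
\newcommand{\scriptF}{\mathcal{F}}
\newcommand{\scriptM}{\mathcal{M}}
\newcommand{\scriptP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Analysis of Policy Iteration with Lookahead, Unbiased Policy Evaluation and Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the performance guarantees of Winnicki and Srikant for simulation-based policy iteration with lookahead and linear function approximation. The proof uses two facts: a running average is asymptotically no farther from the optimal value function than the vectors being averaged, and lookahead turns any bound on the error of an iterate into a bound on the error of the next policy. Neither the Bellman residual nor a convergence theorem for contractive stochastic iterations is needed. One argument covers both the least squares algorithm and the gradient descent algorithm, for every amount of lookahead, and it gives a strictly smaller bound.
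\end{abstract}

\section{Introduction}
We consider policy iteration for a discounted Markov decision process (MDP) that has too many states for policies to be evaluated exactly. In each iteration, a policy is selected by looking $H$ steps ahead from the current estimate $V_k$ of the optimal value function $J^*$. The policy is simulated from a few states, a linear combination of features is fitted to the observed costs, and $V_k$ is moved a small step toward the fit.

Winnicki and Srikant \cite{ws22} bounded the asymptotic error of this scheme in terms of the discount factor $\alpha$, the lookahead $H$ and the quality of the features. Their proof derives a stochastic recursive inequality for the Bellman residual $TV_k-V_k$, converts the resulting estimate into a one-sided bound on the cost of the lookahead policy by monotonicity, and then bounds $V_k$ from above and from below. It appeals three times to a convergence theorem for stochastic iterations driven by pseudo-contractions \cite[Proposition 4.4]{bt96}. The whole argument is then repeated for gradient descent.

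This paper makes the following contributions:
\begin{itemize}
\item We prove the main theorem of \cite{ws22} without these steps. The iterates are averages of fitted value functions, so their asymptotic error satisfies a crude bound no matter which policies are evaluated. Our observation is that inserting this crude bound \emph{once} into the classical estimate for lookahead policies already gives more than the theorem claims. Apart from the basic properties of Bellman operators, the only result we quote is the martingale convergence theorem. See Section \ref{sec:ls}.

\item We show that the bound of \cite{ws22} remains true when its factor $1/(1-\alpha^{H-1})$ is deleted and its factor $1+\alpha$ is lowered to $2\alpha$.

\item We obtain the guarantee for gradient descent from the same proof, since gradient descent only replaces the least squares matrix by a sequence of matrices that converges to it. See Section \ref{sec:gd}.
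\end{itemize}

We next place the proof among earlier work. The analyses closest to ours follow one of two routes:
\begin{itemize}
\item Tracking the Bellman residual. Tsitsiklis \cite{tsitsiklis} used this route to prove convergence for greedy policies without function approximation, and \cite{ws22} adapts his argument.
\item Taking $H$ so large that the expected update contracts toward $J^*$, up to the approximation error. This is the route of the later paper \cite{ws23}, which also treats evaluation from a single trajectory. Applied to our least squares algorithm, Theorem 2 of \cite{ws23} (with $\kappa=1$) requires $\alpha^{H-1}(3-\alpha)<1-\alpha$, whereas \cite{ws22} places no such condition on $H$.
\end{itemize}
Like \cite{ws23}, we measure the distance from the expected update to $J^*$. The estimate there passes through $TV_k-V_k$ and is followed by a stochastic approximation argument for contractions. We use neither, and we need no condition on $H$. Related bounds for algorithms that do not average their iterates are given in \cite{efroni,wlls}.

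Neither of our two lemmas is new, and we prove both in full. Lemma \ref{lem:avg} is a standard property of averaging, and its proof uses the familiar device of adding the tail of the noise series to the iterate (compare the perturbed state methods in \cite{kushneryin}). Boundedness statements of this kind appear as preliminary steps in analyses of tabular Monte Carlo policy iteration \cite{chen,ov}. Lemma \ref{lem:look} is the textbook performance bound for lookahead \cite{bertsekas19}; see \cite{singhyee} for $H=1$. What we add is that these two facts suffice.

\section{Preliminaries}\label{sec:prelim}
We use the model and notation of \cite{ws22}. The MDP has a finite state space $\scriptS$, a finite action space $\scriptA$ and a discount factor $\alpha\in(0,1)$. Action $u$ at state $i$ produces a random cost $g(i,u)$ and leads to state $j$ with probability $P_{ij}(u)$.

\begin{assumption}\label{as:cost}
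Every cost $g(i,u)$ lies in $[0,1]$ almost surely. \hfill $\diamond$
\end{assumption}

For a policy $\mu:\scriptS\to\scriptA$, let $g_\mu(i):=E[g(i,\mu(i))]$ and $P_\mu(i,j):=P_{ij}(\mu(i))$. If $(x_t)$ is the Markov chain with transition matrix $P_\mu$, the value function of $\mu$ is
\begin{align}
J^\mu(i):=E\Big[\sum_{t=0}^\infty\alpha^t g(x_t,\mu(x_t))\,\Big|\,x_0=i\Big],\label{eq:value}
\end{align}
and the optimal value function is $J^*:=\min_\mu J^\mu$. Minima of vectors are taken componentwise. By Assumption \ref{as:cost}, all entries of $J^\mu$ and $J^*$ lie in $[0,1/(1-\alpha)]$.

The Bellman operators are
\begin{align*}
T_\mu J:=g_\mu+\alpha P_\mu J,\qquad TJ:=\min_\mu T_\mu J.
\end{align*}
Throughout, $\norm{\cdot}$ denotes the maximum norm, or the matrix norm it induces. We use the standard facts \cite{bt96} that $T$ and $T_\mu$ are $\alpha$-Lipschitz in this norm, that $T_\mu J^\mu=J^\mu$, and that $TJ^*=J^*$. For an integer $H\geq1$, we call $\mu$ an \emph{$H$-step lookahead policy} for a vector $V$ if
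\begin{align*}
T_\mu T^{H-1}V=T^HV.
\end{align*}

From probability we need only the martingale convergence theorem in the following form: a real martingale whose second moments are uniformly bounded converges almost surely to a finite limit \cite[Chapter 12]{williams}.

\section{Least Squares Algorithm}\label{sec:ls}
Each state $i$ has a feature vector $\phi(i)\in\mathbb{R}^d$, and these vectors form the rows of a matrix $\Phi$. Policies are simulated from the states of a fixed set $\scriptD\subseteq\scriptS$. Algorithm \ref{alg:ls} is the first algorithm of \cite{ws22}.

\begin{algorithm}
\caption{Least Squares Algorithm of \cite{ws22}}
\label{alg:ls}
\textbf{Input}: $V_0$, $H$, $\Phi$, $\scriptD$ and stepsizes $(\gamma_k)$.
\begin{algorithmic}[1]
\FOR{$k=0,1,\ldots$}
\STATE Select an $H$-step lookahead policy $\mu_{k+1}$ for $V_k$.
\STATE From each $i\in\scriptD$, simulate a trajectory under $\mu_{k+1}$ and record its discounted cost $\hat J^{\mu_{k+1}}(i)$.
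\STATE Find the minimizer $\theta_{k+1}$ of
\begin{align*}
c_k(\theta):=\frac12\sum_{i\in\scriptD}\big((\Phi\theta)(i)-\hat J^{\mu_{k+1}}(i)\big)^2.
\end{align*}
\STATE Put $V_{k+1}=(1-\gamma_k)V_k+\gamma_k\Phi\theta_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The noise is $w_k(i):=\hat J^{\mu_{k+1}}(i)-J^{\mu_{k+1}}(i)$ for $i\in\scriptD$, and $w_k(i):=0$ elsewhere. Let $\scriptF_k$ be the history just before the simulations of iteration $k$. By \eqref{eq:value}, $w_k$ has conditional mean zero given $\scriptF_k$. Moreover, $\norm{w_k}\leq1/(1-\alpha)$, because a simulated cost and its mean both lie in $[0,1/(1-\alpha)]$. Thus the next assumption holds automatically in the setting of \cite{ws22} (see also Remark \ref{rem:noise}). We record it because it is all that we use about the simulation.

\begin{assumption}\label{as:noise}
$E[w_k|\scriptF_k]=0$ for all $k$, and $\sup_kE\norm{w_k}^2<\infty$. \hfill $\diamond$
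\end{assumption}

The other two assumptions are those of \cite{ws22}.

\begin{assumption}\label{as:rank}
The vectors $\phi(i)$, $i\in\scriptD$, span $\mathbb{R}^d$. \hfill $\diamond$
\end{assumption}

\begin{assumption}\label{as:step}
The stepsizes are nonnegative numbers with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. \hfill $\diamond$
\end{assumption}

Let $\scriptP$ be the matrix that restricts a vector to $\scriptD$, and let $\Phi_\scriptD:=\scriptP\Phi$. Assumption \ref{as:rank} allows us to define
\begin{align*}
G:=(\Phi_\scriptD^\top\Phi_\scriptD)^{-1}\Phi_\scriptD^\top\scriptP,\qquad \scriptM:=\Phi G.
\end{align*}
The normal equations give $\theta_{k+1}=G(J^{\mu_{k+1}}+w_k)$, so
\begin{align}
V_{k+1}=(1-\gamma_k)V_k+\gamma_k\scriptM(J^{\mu_{k+1}}+w_k).\label{eq:iter}
\end{align}
The quality of the features is measured by
\begin{align*}
\delta_2:=\max_\mu\norm{\scriptM J^\mu-J^\mu}.
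\end{align*}

Two lemmas precede the theorem. The first concerns averaging, and it assumes nothing about how the averaged vectors $Y_k$ are generated.

\begin{lemma}\label{lem:avg}
Let Assumption \ref{as:step} hold, and let random vectors in $\mathbb{R}^n$ satisfy
\begin{align*}
X_{k+1}=(1-\gamma_k)X_k+\gamma_k(Y_k+v_k),
\end{align*}
where $(v_k)$ is a martingale difference sequence with $\sup_kE\norm{v_k}^2<\infty$. Then, almost surely,
\begin{align*}
\limsup_{k\to\infty}\norm{X_k}\leq\limsup_{k\to\infty}\norm{Y_k}.
\end{align*}
\end{lemma}

\begin{proof}
Each component of $\sum_{j<k}\gamma_jv_j$ is a martingale with second moment at most $\sum_{j\geq0}\gamma_j^2E\norm{v_j}^2<\infty$, so the series converges almost surely. Fix a sample path on which it does. Then $R_k:=\sum_{j\geq k}\gamma_jv_j\to0$. Since $R_k=\gamma_kv_k+R_{k+1}$, the vectors $Z_k:=X_k+R_k$ satisfy
\begin{align*}
Z_{k+1}=(1-\gamma_k)Z_k+\gamma_k(Y_k+R_k).
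\end{align*}
Let $b$ be any real number larger than $\limsup_k\norm{Y_k}$. From some index $K$ on, we have $\gamma_k\leq1$ and $\norm{Y_k+R_k}\leq b$, and hence
\begin{align*}
\norm{Z_{k+1}}-b\leq(1-\gamma_k)(\norm{Z_k}-b).
\end{align*}
Because $\sum_k\gamma_k=\infty$, we have $\prod_{k\geq K}(1-\gamma_k)=0$. Therefore $\limsup_k\norm{X_k}=\limsup_k\norm{Z_k}\leq b$.
\end{proof}

\begin{lemma}\label{lem:look}
Under Assumption \ref{as:cost}, every $H$-step lookahead policy $\mu$ for $V$ satisfies
\begin{align*}
\norm{J^\mu-J^*}\leq\frac{\min\{1,\,2\alpha^H\norm{V-J^*}\}}{1-\alpha}.
\end{align*}
\end{lemma}

\begin{proof}
The first of the two bounds holds because $J^\mu$ and $J^*$ have entries in $[0,1/(1-\alpha)]$. For the second, put $W:=T^{H-1}V$. Since $T_\mu W=TW$,
\begin{align*}
J^\mu-J^*={}&(T_\mu J^\mu-T_\mu J^*)+(T_\mu J^*-T_\mu W)\\
&+(TW-TJ^*).
\end{align*}
Taking norms gives
\begin{align*}
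\norm{J^\mu-J^*}\leq\alpha\norm{J^\mu-J^*}+2\alpha\norm{W-J^*},
\end{align*}
and $\norm{W-J^*}\leq\alpha^{H-1}\norm{V-J^*}$.
\end{proof}

We can now prove the main result. Inequality \eqref{eq:ws} below is the conclusion of Theorem 1 of \cite{ws22}, which is vacuous for $H=1$.

\begin{theorem}\label{thm:ls}
Let Assumptions \ref{as:cost}--\ref{as:step} hold, let $H\geq1$, and let $L:=\limsup_{k\to\infty}\norm{V_k-J^*}$ be the asymptotic error of Algorithm \ref{alg:ls}. Then, almost surely,
\begin{align}
L\leq\delta_2+\frac{2\alpha^H}{1-\alpha}\Big(\delta_2+\frac1{1-\alpha}\Big).\label{eq:main}
\end{align}
In particular, for $H\geq2$,
\begin{align}
L\leq\frac{\delta_2}{1-\alpha^{H-1}}+\frac{\alpha^{H-1}(1+\alpha)\big(\delta_2+\frac1{1-\alpha}\big)}{(1-\alpha)(1-\alpha^{H-1})}.\label{eq:ws}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:iter}, Lemma \ref{lem:avg} applies with $X_k=V_k-J^*$, $Y_k=\scriptM J^{\mu_{k+1}}-J^*$ and $v_k=\scriptM w_k$. We have $\norm{Y_k}\leq\delta_2+\norm{J^{\mu_{k+1}}-J^*}$, so Lemmas \ref{lem:avg} and \ref{lem:look} give, almost surely,
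\begin{align}
L\leq\delta_2+\frac{\min\{1,\,2\alpha^HL\}}{1-\alpha}.\label{eq:key}
\end{align}
The first entry of the minimum shows that $L\leq\delta_2+1/(1-\alpha)$. Substituting this into the second entry proves \eqref{eq:main}. Finally, \eqref{eq:ws} follows because $2\alpha<1+\alpha$ and $0<1-\alpha^{H-1}<1$.
\end{proof}

\begin{remark}\label{rem:large}
If $\rho:=2\alpha^H/(1-\alpha)<1$, then, as $L$ is finite, \eqref{eq:key} also gives
\begin{align*}
L\leq\frac{\delta_2}{1-\rho}.
\end{align*}
This is the bound that \cite[Theorem 2]{ws23} provides for Algorithm \ref{alg:ls}, with $\rho$ in place of the larger number $\alpha^{H-1}(3-\alpha)/(1-\alpha)$. In this range, $\delta_2=0$ implies $V_k\to J^*$. A remark in \cite{ws22} notes that the residual argument can be retraced for $H=1$ and $\scriptM=I$ to recover the convergence theorem of \cite{tsitsiklis}. That statement is not a case of \eqref{eq:ws}, and our argument yields it only for $\alpha<1/3$.
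\end{remark}

\begin{remark}\label{rem:noise}
Assumption 2 of \cite{ws22} summarizes the simulation noise by $E[w_k|\scriptF_k]=0$ and $E[\norm{w_k}|\scriptF_k]\leq1/(1-\alpha)$. The convergence theorem invoked there also requires second moments, which are available because simulated costs are bounded. Our Assumption \ref{as:noise} only makes this explicit.

Indeed, \eqref{eq:ws} is false for abstract noise that satisfies the first moment condition alone. Take one state, one action, zero cost and $\Phi=1$. Let $\gamma_k=1/(k+2)$ and $a_k=(k+2)\ln(k+2)$. Let the $w_k$ be independent, equal to each of $\pm a_k$ with probability $1/(2a_k)$, and zero otherwise. Then $E[w_k]=0$ and $E|w_k|=1$. Since $\sum_k1/a_k=\infty$, the second Borel--Cantelli lemma shows that, almost surely, $|V_{k+1}-(1-\gamma_k)V_k|=\ln(k+2)$ infinitely often. Hence $(V_k)$ is unbounded.
\end{remark}

\section{Gradient Descent Algorithm}\label{sec:gd}
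The second algorithm of \cite{ws22} avoids the matrix inversion in $G$. In iteration $k$ it takes a prescribed number $\eta_k$ of gradient steps on $c_k$, with stepsize $\beta$. It is shown as Algorithm \ref{alg:gd}, and we keep the conditions that \cite{ws22} places on $\eta_k$ and $\beta$.

\begin{assumption}\label{as:eta}
$\eta_k\to\infty$ as $k\to\infty$. \hfill $\diamond$
\end{assumption}

\begin{assumption}\label{as:beta}
The matrix $B:=I-\beta\Phi_\scriptD^\top\Phi_\scriptD$ has spectral norm less than $1$. \hfill $\diamond$
\end{assumption}

For this algorithm, \cite{ws22} also assumes a uniform bound on $\norm{w_k}$. The second moment bound in Assumption \ref{as:noise} is enough for us.

\begin{algorithm}
\caption{Gradient Descent Algorithm of \cite{ws22}}
\label{alg:gd}
\textbf{Input}: $V_0$, $H$, $\Phi$, $\scriptD$, $(\gamma_k)$, $(\eta_k)$ and $\beta$.
\begin{algorithmic}[1]
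\FOR{$k=0,1,\ldots$}
\STATE Obtain $\mu_{k+1}$, $\hat J^{\mu_{k+1}}$ and $c_k$ as in Algorithm \ref{alg:ls}.
\STATE Starting from $\theta_{k+1,0}=0$, put, for $1\leq\ell\leq\eta_k$,
\begin{align*}
\theta_{k+1,\ell}=\theta_{k+1,\ell-1}-\beta\nabla c_k(\theta_{k+1,\ell-1}).
\end{align*}
\STATE Put $V_{k+1}=(1-\gamma_k)V_k+\gamma_k\Phi\theta_{k+1,\eta_k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next result contains Theorem 2 of \cite{ws22}.

\begin{theorem}\label{thm:gd}
Let Assumptions \ref{as:cost}--\ref{as:beta} hold. Almost surely, the asymptotic error $L$ of Algorithm \ref{alg:gd} satisfies \eqref{eq:main} and, for $H\geq2$, \eqref{eq:ws}.
\end{theorem}

\begin{proof}
Let $\theta_{k+1}=G(J^{\mu_{k+1}}+w_k)$ be the minimizer of $c_k$. Since $\nabla c_k(\theta)=\Phi_\scriptD^\top\Phi_\scriptD(\theta-\theta_{k+1})$, each gradient step multiplies $\theta-\theta_{k+1}$ by $B$. The steps start at $0$, so $\theta_{k+1,\eta_k}=(I-B^{\eta_k})\theta_{k+1}$. Thus \eqref{eq:iter} holds with $\scriptM$ replaced by the deterministic matrix
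\begin{align*}
\scriptM_k:=\Phi(I-B^{\eta_k})G,
\end{align*}
and $\scriptM_k\to\scriptM$ by Assumptions \ref{as:eta} and \ref{as:beta}. In particular these matrices are bounded, so Lemma \ref{lem:avg} applies with $X_k=V_k-J^*$, $Y_k=\scriptM_kJ^{\mu_{k+1}}-J^*$ and $v_k=\scriptM_kw_k$. Here
\begin{align*}
\norm{Y_k}\leq\delta_2+\norm{J^{\mu_{k+1}}-J^*}+\frac{\norm{\scriptM_k-\scriptM}}{1-\alpha},
\end{align*}
and the last term tends to $0$. Lemma \ref{lem:look} now gives \eqref{eq:key}, which implies \eqref{eq:main} and \eqref{eq:ws} as before.
\end{proof}

\section{Conclusion}
Both performance guarantees of \cite{ws22} follow, with smaller constants, from the scalar inequality \eqref{eq:key}, which combines a property of averages with the performance bound for lookahead policies. We close with two questions that the argument does not answer:
\begin{itemize}
\item When $2\alpha^H\geq1-\alpha$, inequality \eqref{eq:key} says only that $L\leq\delta_2+1/(1-\alpha)$, and \eqref{eq:ws} is weaker still. For $H\geq2$ in this range, is there a bound that vanishes with $\delta_2$?
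\item The crude bound on $L$ relies on full rollouts, whose costs are bounded regardless of $V_k$. With partial rollouts and function approximation, the iterates can diverge \cite{wlls}. Does an equally short analysis exist once the rollout is long enough to ensure stability?
\end{itemize}

\end{document}
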